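\documentclass[12pt,oneside]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dint}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\lec}{\preccurlyeq}
\newcommand{\gec}{\succcurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the power of random line and plane integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

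\begin{abstract}
We study the recovery of a function supported in the unit ball of $\R^d$
from its integrals over $n$ independent and uniformly distributed $k$-planes.
For the Sobolev space $H^s$ with $s>(d-k)/2$ and every $L_q$ into which it
embeds compactly, we determine the order of the expected radius of information.
If $1\le k\le d-2$, random planes are as good as optimal linear information.
Random hyperplanes are optimal for $q>2$ and lose exactly the factor
$(\log n)^{s/d}$ for $q\le 2$.
The first result rests on a general theorem for Hilbert spaces, which removes
the logarithmic oversampling under a weak fourth moment condition.
\end{abstract}

\maketitle

\section{Introduction}

A function value tells us about one point, and a Gaussian measurement
involves the whole function. Many measurements in practice lie in between.
An X-ray gives the integral of a density over a line, and the Radon transform
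gives its integrals over hyperplanes. Often the position of the line or plane
cannot be chosen. This leads to the question:
\begin{center}
How much do we lose if the planes come at random?
\end{center}

We use the framework of Hinrichs, Krieg, Novak, Prochno and
Ullrich~\cite{HKNPU20}. Let $F$ be a convex and symmetric class in a normed
space $G$, and let $N_n=(L_1,\dots,L_n)$ consist of linear functionals.
Up to a factor of at most two, the smallest worst case error with which
$f\in F$ can be recovered from $N_n(f)$ is
\[
 r(N_n)=\sup\big\{\norm{f}_G \,:\, f\in F,\ N_n(f)=0\big\},
\]
see \cite[Section~4.2]{NW08}. We call this number the radius of information.
For independent and identically distributed $L_i$, we compare its expectation
with the radius $r(N_n^*)$ of the best admissible choice of $n$ functionals.

Two kinds of information are treated in \cite{HKNPU20}.
For uniformly distributed function values and the $L_q$-approximation of
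functions from $W_p^s$, it is shown there that $n$ random points are worth
$n/\log n$ optimal points if $q\ge p$. It is also conjectured that there is no
loss if $q<p$, and this was proved by Krieg and Sonnleitner~\cite{KS24}.
For Gaussian information and $p=q=2$, there is no loss if $s>d/2$, while the
information is useless if $s\le d/2$, see also~\cite{HKNPU21}.
For general measurements, the least squares method of Krieg and
Ullrich~\cite{KU21} gives upper bounds with $n/\log n$ in place of $n$.
Whether this logarithm is real has to be decided by other means.
We refer to the surveys \cite{KU26,SU23}.

Here we decide this for integrals over $k$-dimensional affine planes in
$\R^d$. Let $F$ be the unit ball of the functions in $H^s=H^s_2$ that are
supported in the Euclidean unit ball, and let $G=L_q$. We assume that
$s>(d-k)/2$ and $s>d(1/2-1/q)$, so that the measurements are continuous and
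the embedding is compact. Up to constants, $n$ random planes are then worth
the following number of optimal linear measurements.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $q<2$ & $q=2$ & $q>2$\\ \hline
points, $k=0$ (known) & $n$ & $n/\log n$ & $n/\log n$\\
$1\le k\le d-2$ & $n$ & $n$ & $n$\\
hyperplanes, $k=d-1\ge1$ & $n/\log n$ & $n/\log n$ & $n$
\end{tabular}
\end{center}
The last two rows are Theorem~\ref{thm:main}. They have three consequences.
\begin{itemize}
\item Random X-rays are optimal in dimension $d\ge3$, in all these norms.
In the plane they are not optimal for $L_2$.
\item For hyperplanes, the roles of small and large $q$ are reversed.
We show that the loss persists on $H^s_p$ whenever $q\le2\le p<\infty$.
So the condition $q<p$, which settles the question for points, does not
prevent a loss here.
\item In $L_2$, random planes with $1\le k\le d-2$ are optimal even for
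$(d-k)/2<s\le d/2$. In this range function values are not defined and
Gaussian information is useless.
\end{itemize}

The middle row comes from a result that has nothing to do with planes.
Suppose that a random functional on a Hilbert space has second moments at
most $1$ and fourth moments at most $B$ on the unit ball, and that its squared
norm is at most $A$. Matrix concentration needs of the order of $A\log n$
measurements to bound the second moments by their empirical versions, up to a
small additive error. Theorem~\ref{thm:general} shows that a constant multiple
of $A+B\log^2n$ is enough. The logarithm therefore disappears unless $B$ is
within a factor $\log^2n$ of $A$, that is, unless some input is seen mainly by
a very small set of measurements, as in the coupon collector's problem.

We write $a\lec b$ if $a\le Cb$ with a constant that depends only on the
parameters $d,k,s,p,q$ and on fixed auxiliary choices, and $a\asymp b$ if
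$a\lec b\lec a$. For self-adjoint operators, $\le$ is the Loewner order.
The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dint x$.

\section{Random linear information in Hilbert spaces}\label{s2}

In this section the distribution of the measurements is arbitrary.

\begin{thm}\label{thm:general}
Consider a random continuous linear functional $L$ on a separable real Hilbert
space $H$. Assume that, for some $A,B\ge1$, we have $\norm{L}^2\le A$ almost
surely and
\[
 \E[L(f)^2]\le\norm{f}^2,\qquad \E[L(f)^4]\le B\norm{f}^4
 \qquad\text{for all } f\in H.
\]
Let $L_1,\dots,L_n$ be independent copies of $L$, where $n\ge2$, and put
\[
 \eps=\frac{2A}{n}+24\sqrt{\frac Bn}\,\log n .
\]
Then, with probability at least $1-3/n$,
\[
 \E[L(f)^2]\le\frac{24}{n}\sum_{i=1}^nL_i(f)^2+50\,\eps\norm{f}^2
 \qquad\text{for all } f\in H.
\]
\end{thm}

To obtain a bound on the radius, let $F$ be the unit ball of a Hilbert space
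$H_0$ and let $\norm{f}_G^2=\E[L(f)^2]$. Apply the theorem with the norm
$\norm{f}^2=\norm{f}_G^2+t^{-2}\norm{f}_{H_0}^2$. If $\eps\le1/100$, it gives
$r(N_n)\le t$ with probability at least $1-3/n$.

We write $L=\ip{Y}{\cdot}$ and $L_i=\ip{Y_i}{\cdot}$, denote the law of $Y$
by $\nu$, and put $\Sigma=\E[Y\otimes Y]\le I$.
The proof is based on the following finite-dimensional statement.

\begin{lemma}\label{lem:barrier}
Assume in addition that $\eps<1/50$ and $\dim H\le n^4$. Then, with
probability at least $1-2/n$,
\[
 \Sigma\le\frac{12}{n}\sum_{i=1}^nY_i\otimes Y_i+25\,\eps I .
\]
\end{lemma}

\begin{proof}
We add the vectors one at a time. In each step we subtract a part of $\Sigma$,
but only the part that comes from vectors on which the current inverse is
small. We then show that the matrix stays positive and that almost every
vector takes part in half of the steps. Put
\[
 \gamma=\frac{\eps n}{20},\qquad m=\frac{7\log n}{\gamma},\qquad
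 \kappa=\frac{\eps}{Bm}.
\]
Since $\eps n\ge\eps^2n\ge576\,B\log^2n$, we have $m\le1/2$ and
$\kappa\ge4\log n$.

\smallskip\noindent\textbf{Step 1. The process.}
Let $K_0=\eps nI$ and write $M_t=K_t^{-1}$. If $t<n$ and $\norm{M_t}\le m$,
define
\begin{gather*}
 G_t=\Big\{y\,:\,\ip{M_ty}{y}\le1,\ \norm{M_ty}^2\le\frac1{2\gamma}\Big\},
 \qquad \Sigma_t=\int_{G_t}y\otimes y\dint\nu(y),\\
 \wt K_t=K_t+\eps I-\tfrac16\Sigma_t,\qquad
 K_{t+1}=\wt K_t+\one_{G_t}(Y_{t+1})\,Y_{t+1}\otimes Y_{t+1}.
\end{gather*}
Let $T$ be the first $t\le n$ with $\norm{M_t}>m$, and $T=\infty$ if there is
none. All processes are stopped at $\min\{T,n\}$. We write $\E_t$ for the
expectation conditional on $Y_1,\dots,Y_t$.

Let $t<\min\{T,n\}$ and $\Delta=\wt K_t-K_t$. Then $\norm{\Delta}\le1$ and
$K_t\ge2I$, so $\wt K_t\ge K_t/2$. In particular, $K_{t+1}$ is positive
definite. For $\wt M_t=\wt K_t^{-1}$ we have $M_t=(I+M_t\Delta)\wt M_t$ and
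$\norm{M_t\Delta}\le1/2$. Hence
\begin{equation}\label{eq:compare}
 \wt M_t\le2M_t,\qquad
 \tfrac12\norm{\wt M_ty}\le\norm{M_ty}\le\tfrac32\norm{\wt M_ty}
 \quad\text{for all } y.
\end{equation}
The identity
$M_t=\wt M_t+\wt M_t\Delta\wt M_t+\wt M_t\Delta M_t\Delta\wt M_t$ shows that
\[
 \wt M_t\le M_t-\eps\wt M_t^2+\tfrac16\wt M_t\Sigma_t\wt M_t .
\]
Since $\ip{\wt M_ty}{y}\le2$ on $G_t$, the Sherman--Morrison formula gives
$M_{t+1}\le\wt M_t-W_t$, where
\[
 W_t=\tfrac13\one_{G_t}(Y_{t+1})\,(\wt M_tY_{t+1})\otimes(\wt M_tY_{t+1}).
\]
As $\E_t[W_t]=\frac13\wt M_t\Sigma_t\wt M_t$, we arrive at
\begin{equation}\label{eq:step}
 M_{t+1}\le M_t-\eps\wt M_t^2+\tfrac12\E_t[W_t]-W_t .
\end{equation}

\smallskip\noindent\textbf{Step 2. The process is rarely stopped.}
By \eqref{eq:compare} and the definition of $G_t$, we have
$0\le\gamma W_t\le I$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
 \log\E_t[e^{-\gamma W_t}]\le\E_t[e^{-\gamma W_t}]-I
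 \le-\tfrac{\gamma}{2}\E_t[W_t].
\]
Lieb's concavity theorem implies
$\E[\tr\exp(C+X)]\le\tr\exp(C+\log\E[e^X])$ for a fixed self-adjoint matrix $C$
and a bounded random self-adjoint matrix $X$, see \cite[Corollary~3.3]{Tr12}.
Together with \eqref{eq:step} and the monotonicity of the trace exponential,
this shows that $\tr e^{\gamma M_t}$ is a supermartingale. Therefore
\[
 \PP[T\le n]\le n^4e^{1/20}e^{-\gamma m}\le1/n .
\]

\smallskip\noindent\textbf{Step 3. Few vectors are exceptional.}
Fix $y$ with $\norm{y}^2\le A$ and put
\[
 Z_t(y)=\ip{M_ty}{y}+\frac{\eps}{2}\sum_{j<t}\norm{\wt M_jy}^2 .
\]
Then $Z_0(y)\le A/(\eps n)\le1/2$. Suppose that $t<\min\{T,n\}$ and
$Z_t(y)\le1$. The vector $w=\wt M_ty$ satisfies
$\norm{w}^2\le4\norm{M_ty}^2\le4m$. Thus $\xi=\ip{W_ty}{y}\ge0$ satisfies
\[
 \E_t[\xi^2]\le\tfrac19B\norm{w}^4\le\tfrac49Bm\norm{w}^2 .
\]
By \eqref{eq:step} and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
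\[
 \E_t\big[e^{\kappa(Z_{t+1}(y)-Z_t(y))}\big]
 \le\exp\Big(-\frac{\kappa\eps}{2}\norm{w}^2
 +\frac{\kappa^2}{2}\E_t[\xi^2]\Big)\le1 .
\]
So $e^{\kappa Z_t(y)}$ is a supermartingale until $Z_t(y)$ exceeds $1$.
Call $y$ exceptional if $Z_t(y)>1$ for some $t\le\min\{T,n\}$. This has
probability at most $e^{-\kappa/2}\le n^{-2}$. By Fubini's theorem and Markov's
inequality, the set of exceptional vectors has $\nu$-measure at most $1/n$
with probability at least $1-1/n$.

\smallskip\noindent\textbf{Step 4. Conclusion.}
Assume that this event occurs and that $T>n$. If $y$ is not exceptional, then
$\ip{M_ty}{y}\le1$ for all $t$, and \eqref{eq:compare} gives
$\sum_{t<n}\norm{M_ty}^2\le9/(2\eps)$. Hence $y\notin G_t$ for at most
$9\gamma/\eps\le n/2$ values of $t$. It follows that
\[
 \sum_{t<n}\Sigma_t\ge\frac n2\Big(\Sigma-\frac An I\Big),
\]
and therefore
\[
 0\le K_n\le2\eps nI+\sum_{i=1}^nY_i\otimes Y_i-\frac n{12}\Sigma
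 +\frac A{12}I .
\]
Since $A/n\le\eps$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\eps<1/50$, and hence that $A\le n$.
Let $P$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalues at
least $n^{-3}$. As $\tr\Sigma\le A$, its rank is at most $n^4$.
For $Y_i'=(I-P)Y_i$ we have
\[
 \E\sum_{i\ne j}\ip{Y_i'}{Y_j'}^2\le n^2\tr\big(((I-P)\Sigma)^2\big)\le A/n .
\]
With probability at least $1-1/n$, the Gram matrix of the $Y_i'$ thus has norm
at most $A+\sqrt A\le2A$. In this case,
\[
 \sum_{i=1}^n\ip{PY_i}{f}^2\le2\sum_{i=1}^nL_i(f)^2+4A\norm{f}^2 .
\]
We apply Lemma~\ref{lem:barrier} to $PY$ and use
$\ip{\Sigma f}{f}\le\ip{\Sigma Pf}{Pf}+n^{-3}\norm{f}^2$.
This gives the claim, because $48A/n+25\eps+n^{-3}\le50\eps$.
\end{proof}

\begin{rem}
The condition $n\gec A+B\log^2n$ is optimal up to one logarithm in the second
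term. Let $H=\R^{a\times b}$ and $L(f)=\sqrt a\sum_{j\le b}\epsilon_jf_{ij}$,
with a uniformly chosen row $i$ and independent random signs $\epsilon_j$.
Then $\E[L(f)^2]=\norm{f}^2$, $A=ab$ and $B=3a$. The kernel of $N_n$ is
nontrivial unless $n\ge ab$ and every row has been chosen. The latter
typically takes $a\log a$ measurements.
\end{rem}

\begin{rem}
The condition $n\gec A\log n$ goes back to Rudelson~\cite{Ru99}.
For isotropic vectors in dimension $D$, Oliveira~\cite{Ol16} obtains a lower
bound on the empirical covariance for $n\gec BD$, which is a product where we
have a sum. This would not help below, where $B$ is a positive power of $n$.
Tropp~\cite{Tr25} compares the smallest eigenvalue with that of a Gaussian
model, which then remains to be estimated.
The idea of controlling an inverse under rank one updates is due to Batson,
Spielman and Srivastava~\cite{BSS12}, and it was applied to independent vectors
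by Srivastava and Vershynin~\cite{SV13}. What we add is the choice of the sets
$G_t$ and the count of the steps that each vector misses.
\end{rem}

\section{Uniformly distributed plane integrals}\label{s3}

Let $d\ge2$, $1\le k\le d-1$, and let $\Omega$ be the open Euclidean unit ball
of $\R^d$. We consider the class
\[
 F_p^s=\big\{f\in H^s_p(\R^d)\,:\,\operatorname{supp}f\subset\overline\Omega,\
 \norm{f}_{H^s_p}\le1\big\}
\]
of real functions in the Bessel potential space $H^s_p$, and write
$H^s=H^s_2$. A \emph{uniformly distributed $k$-plane} is $E=V+a$, where $V$ is
a $k$-dimensional subspace chosen according to the Haar measure and $a$ is
uniform in the unit ball of $V^\perp$. This is the motion invariant measure,
restricted to the planes that meet $\Omega$. The information is
\[
 N_n(f)=\big(L_1(f),\dots,L_n(f)\big),\qquad L_i(f)=\int_{E_i}f .
\]
Let $s>(d-k)/2$. The Gagliardo--Nirenberg inequality in the $d-k$ normal
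variables and H\"older's inequality in the other variables give
\begin{equation}\label{eq:trace}
 \Big|\int_Ef\Big|\lec\norm{f}_2^{1-\vartheta}\norm{f}_{H^s}^{\vartheta},
 \qquad\vartheta=\frac{d-k}{2s},
\end{equation}
for smooth $f$ supported in $2\Omega$, uniformly in $E$. By density, the
integral is defined for $f\in F^s_2$, satisfies \eqref{eq:trace} and depends
continuously on $E$. We denote by $r(N_n^*)$ the infimum of the radius over all
choices of $n$ planes.

\begin{thm}\label{thm:main}
Consider $L_q$-approximation of functions from $F^s_p$, using integrals over
$n$ independent and uniformly distributed $k$-planes, where $1\le k\le d-1$ and
$s>(d-k)/2$. Assume that either
\[
 p=2,\quad1\le q\le\infty,\quad s>d(1/2-1/q),
 \qquad\text{or}\qquad 1\le q\le2<p<\infty .
\]
Then
\[
 \E[r(N_n)]\asymp
 \begin{cases}
 r(N_n^*)\asymp n^{-s/d+(1/2-1/q)_+}
   &\text{if}\quad k\le d-2\ \text{ or }\ q>2,\\[2mm]
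 r(N^*_{\lceil n/\log n\rceil})\asymp\big(\frac{n}{\log n}\big)^{-s/d}
   &\text{if}\quad k=d-1\ \text{ and }\ q\le2 .
 \end{cases}
\]
In all cases, $r(N_n^*)$ has the same order as the minimal radius of $n$
arbitrary linear functionals.
\end{thm}

The proof occupies the next three subsections and is completed in
Section~\ref{s3.4}. Throughout, $n$ is sufficiently large and
\[
 \sigma=s+k/2 .
\]

\subsection{Planes of codimension at least two}\label{s3.1}

We use the following estimate of Christ~\cite{Ch84} and Drury~\cite{Dr84}.
For $1\le k\le d-1$ and a uniformly distributed $k$-plane $E$, the functional
$L(f)=\int_Ef$ satisfies
\begin{equation}\label{eq:drury}
 \big(\E|L(f)|^{d+1}\big)^{1/(d+1)}\lec\norm{f}_{(d+1)/(k+1)} .
\end{equation}

\begin{prop}\label{prop:codim2}
Let $1\le k\le d-2$ and $s>(d-k)/2$. With probability at least $1-3/n$, every
$f\in H^s$ supported in $\overline\Omega$ satisfies
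\[
 \norm{f}_2\lec n^{k/(2d)}\Big(\frac1n\sum_{i=1}^nL_i(f)^2\Big)^{1/2}
 +n^{-s/d}\norm{f}_{H^s}.
\]
\end{prop}

\begin{proof}
The Fourier transform of $a\mapsto\int_{V+a}f$ is the restriction of $\hat f$
to $V^\perp$. Plancherel's theorem and polar coordinates give the classical
identity
\[
 \E[L(f)^2]=c_{d,k}\int_{\R^d}|\hat f(\xi)|^2|\xi|^{-k}\dint\xi .
\]
For $\lambda\ge1$, let $H$ be the space of functions in $H^s$ supported in
$\overline\Omega$, with the equivalent Hilbert norm
\[
 \norm{f}^2=\E[L(f)^2]+\lambda^{-2\sigma}\norm{f}_{H^s}^2 .
\]
Treating the frequencies $|\xi|\le\lambda$ and $|\xi|>\lambda$ separately, we
see that
\begin{equation}\label{eq:beta}
 \norm{f}_{H^\beta}\lec\lambda^{\beta+k/2}\norm{f}
 \qquad\text{for } 0\le\beta\le s .
\end{equation}
By \eqref{eq:trace}, it follows that $|L(f)|\lec\lambda^{d/2}\norm{f}$. So we
can take $A\lec\lambda^d$ in Theorem~\ref{thm:general}.

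We turn to the fourth moment. Let
$\beta=d\big(\frac12-\frac{k+1}{d+1}\big)_+$. Then $\beta\le(d-k)/2<s$, and
$\norm{f}_{(d+1)/(k+1)}\lec\norm{f}_{H^\beta}$ by the Sobolev embedding and the
support condition. Let $\norm{f}=1$. Since $d+1\ge4$, H\"older's inequality,
\eqref{eq:drury} and \eqref{eq:beta} yield
\[
 \E[L(f)^4]\le\big(\E[L(f)^2]\big)^{\frac{d-3}{d-1}}
 \big(\E|L(f)|^{d+1}\big)^{\frac{2}{d-1}}
 \lec\lambda^{(2\beta+k)\frac{d+1}{d-1}} .
\]
The last exponent is
\[
 \max\Big\{\frac{k(d+1)}{d-1},\,d-k\Big\}\le d-\frac{2}{d-1},
\]
where we use $1\le k\le d-2$. So we can take $B\lec\lambda^{d-2/(d-1)}$.

Choose $\lambda=cn^{1/d}$ with a small constant $c>0$. Then $\eps\le1/100$ for
large $n$, and Theorem~\ref{thm:general} gives
\[
 \frac12\norm{f}^2\le\frac{24}{n}\sum_{i=1}^nL_i(f)^2
 +\lambda^{-2\sigma}\norm{f}_{H^s}^2 .
\]
It remains to apply \eqref{eq:beta} with $\beta=0$.
\end{proof}

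\subsection{Upper bounds for hyperplanes}\label{s3.2}

From now on $k=d-1$, so that $s>1/2$ and $\sigma>d/2$. We write
$x=(y,u)\in\R^{d-1}\times\R$. To $z=(\theta,t)\in\R^{d-1}\times\R$ we associate
the hyperplane $\{u=t+\theta\cdot y\}$ and put
\[
 Rf(\theta,t)=\int_{\R^{d-1}}f(y,t+\theta\cdot y)\dint y .
\]
This is the integral over the hyperplane, up to a positive factor.
In these coordinates, the law $\mu$ of a uniformly distributed hyperplane has
the density $c_d(1+|\theta|^2)^{-(d+1)/2}$ on the set of hyperplanes that meet
$\Omega$. If a tilde denotes the Fourier transform in the last variable, then
\begin{equation}\label{eq:slice}
 \wt{Rf}(\theta,\lambda)
 =\int\wt f(y,\lambda)e^{i\lambda\theta\cdot y}\dint y
 =\hat f(-\lambda\theta,\lambda).
\end{equation}

Let $Q_0=[-2d,2d)^d$, and let $J$ be a large power of two, to be fixed in the
next proof. We call a dyadic cube in $Q_0$ \emph{empty} if all its hyperplanes
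meet $\Omega$ and none of them is among $E_1,\dots,E_n$. For dyadic $h\le1$,
let $\mathcal B(h)$ be the union of the dyadic cubes of side $h$ in $Q_0$ that
contain an empty cube of side $h/J$. The next lemma is a version of the local
argument in \cite{KS24}, combined with the Sobolev estimates for the Radon
transform from \cite[Section~II.5]{Na86}.

\begin{lemma}\label{lem:local}
If $f\in F_2^s$ and $N_n(f)=0$, then
$\norm{Rf}_{L_2(Q_0\setminus\mathcal B(h))}\lec h^\sigma$.
\end{lemma}

\begin{proof}
Put $g=Rf$. By \eqref{eq:slice}, the function $\wt g(\cdot,\lambda)$ has its
spectrum in the ball of radius $|\lambda|$, and
\[
 \iint|\lambda|^{2\sigma}|\wt g(\theta,\lambda)|^2\dint\theta\dint\lambda
 =\int|\xi_d|^{2s}|\hat f(\xi)|^2\dint\xi\lec1 .
\]
Thus the part of $g$ with $|\lambda|\ge1$ is bounded in $H^\sigma(\R^d)$. The
part with $|\lambda|<1$ has bounded derivatives of every order. Hence
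$\norm{g}_{H^\sigma(Q_0)}\lec1$.

Let $Q$ be a dyadic cube of side $h$ in $Q_0\setminus\mathcal B(h)$. Then $g$
has a zero in each of its $J^d$ subcubes of side $h/J$. By Markov's inequality
for polynomials, we can fix $J$ such that every polynomial $\pi$ of degree less
than $\lceil\sigma\rceil$ attains at least half of $\norm{\pi}_{L_\infty(Q)}$ in
absolute value at one of these zeros. The Bramble--Hilbert lemma for fractional
orders~\cite{DS80} and the Sobolev embedding give
\[
 \norm{g}_{L_\infty(Q)}\le3\inf_\pi\norm{g-\pi}_{L_\infty(Q)}
 \lec h^{\sigma-d/2}|g|_{H^\sigma(Q)},
\]
where $|\cdot|_{H^\sigma(Q)}$ is the Sobolev--Slobodeckij seminorm. So
$\norm{g}_{L_2(Q)}^2\lec h^{2\sigma}|g|^2_{H^\sigma(Q)}$. The squared seminorm
is superadditive over disjoint cubes, and summation proves the lemma.
\end{proof}

The hyperplanes through a point $(y,v)$ form the graph $t=v-\theta\cdot y$.
The gain for $q>2$ comes from the fact that large holes cover only a small part
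of every such graph. For $W\subset Q_0$, put
\[
 \omega(W)=\sup_{|y|\le1,\ v\in\R}
 \big|\{\theta\,:\,(\theta,v-\theta\cdot y)\in W\}\big| .
\]
Let $\delta\asymp n^{-1/d}$ be a dyadic number and $h_j=2^j\delta$.

\begin{lemma}\label{lem:holes}
For every $K>0$ there is an integer $j_*$ with $2^{j_*d}\asymp\log n$ such
that, with probability at least $1-n^{-K}$, the set $\mathcal B(h_{j_*})$ is
empty and
\[
 \omega(\mathcal B(h_j))\lec\exp(-c\,2^{jd})+n^{-1/4}
 \qquad\text{for } 0\le j\le j_* .
\]
Here $c>0$ is a constant.
\end{lemma}

\begin{proof}
The density of $\mu$ is bounded below on the hyperplanes in $Q_0$ that meet
$\Omega$. So $a$ given dyadic cubes of side $h_j/J$ are all empty with
probability at most $\exp(-c\,a\,2^{jd})$. The first claim follows from a union
bound if $2^{j_*d}$ is at least a large multiple of $\log n$.

Now let $h=h_j$. Rounding $(y,v)$ to the grid $h\Z^d$, we obtain $O(h^{-d})$
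families, each with at most $b\asymp h^{1-d}$ cubes of side $h/J$, that have
the following property. For each graph, one family contains all the subcubes of
the cubes of side $h$ that meet the graph. Let
$a=\lceil e^2b\exp(-c2^{jd})+\log^2n\rceil$. A family contains $a$ empty cubes
with probability at most
\[
 \binom ba\exp(-c\,a\,2^{jd})
 \le\Big(\frac{eb\exp(-c2^{jd})}{a}\Big)^a\le e^{-\log^2n}.
\]
This allows a union bound over all families and all $j$. Outside the
exceptional event, $\omega(\mathcal B(h))\le ah^{d-1}$. Finally,
$h^{d-1}\log^2n\lec n^{-1/4}$ because $d\ge2$.
\end{proof}

\begin{prop}\label{prop:upper}
Consider $L_q$-approximation of functions from $F_2^s$ with $k=d-1$,
$s>1/2$ and $s>d(1/2-1/q)$. Then
\[
 \E[r(N_n)]\lec
 \begin{cases}
 (n/\log n)^{-s/d}&\text{if}\quad q=2,\\
 n^{-s/d+1/2-1/q}&\text{if}\quad q>2 .
 \end{cases}
\]
Moreover, $r(N_n^*)\lec n^{-s/d}$ for $q=2$.
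\end{prop}

\begin{proof}
Choose $\phi_1,\dots,\phi_d\in C_c^\infty(\R^d\setminus\{0\})$ such that
$\phi_a$ is supported where $\norm{\xi}_\infty\le2|\xi_a|$ and
$\sum_{l\in\Z}\sum_{a}\phi_a(2^{-l}\xi)=1$ for $\xi\ne0$. Let $P_{l,a}$ be the
Fourier multiplier with symbol $\phi_a(2^{-l}\cdot)$, and put
$\alpha=d(1/2-1/q)$. Let $f\in F_2^s$ with $N_n(f)=0$. Bernstein's inequality
gives, for $l_0\ge0$,
\begin{equation}\label{eq:high}
 \sum_{l>l_0}\sum_a\norm{P_{l,a}f}_q\lec2^{-l_0(s-\alpha)} .
\end{equation}
For the low frequencies we treat $a=d$. The other values of $a$ follow by
permuting the coordinates, and we assume that the event of
Lemma~\ref{lem:holes} occurs in all $d$ coordinate systems. Its complement is
negligible for large $K$, since $r(N_n)\lec1$ always holds.

Substituting $\xi=(-\lambda\theta,\lambda)$ and using \eqref{eq:slice}, we find
$P_{l,d}f=T_l(Rf)$, where
\begin{align*}
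 T_lg(y,u)&=2^{ld}\iint\psi\big(\theta,2^l(u-\theta\cdot y-t)\big)\,
 g(\theta,t)\dint t\dint\theta,\\
 \psi(\theta,v)&=(2\pi)^{-d}\int\phi_d(-\lambda\theta,\lambda)\,
 |\lambda|^{d-1}e^{i\lambda v}\dint\lambda .
\end{align*}
The kernel $\psi$ is a Schwartz function and vanishes unless
$\norm{\theta}_\infty\le2$. For such $\theta$, the function $Rf$ vanishes
outside $Q_0$. So we may replace $Rf$ by $\one_{Q_0}Rf$.

Let $g\in L_2$ vanish outside $W\subset Q_0$. The Fourier transform of $T_lg$
at $\xi=(-\lambda\theta,\lambda)$ is
$\phi_d(2^{-l}\xi)\,\wt g(\theta,\lambda)$. Plancherel's theorem and the
Cauchy--Schwarz inequality give, respectively,
\[
 \norm{T_lg}_2\lec2^{l(d-1)/2}\norm{g}_2,\qquad
 \norm{T_lg}_{L_\infty(\Omega)}\lec2^{l(d-1/2)}\,\omega(W)^{1/2}\norm{g}_2 .
\]
By H\"older's inequality and summation over $l$,
\begin{equation}\label{eq:low}
 \sum_{l\le l_0}\norm{T_lg}_{L_q(\Omega)}
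 \lec2^{l_0((d-1)/2+\alpha)}\,\omega(W)^{1/2-1/q}\norm{g}_2 .
\end{equation}

Let $q=2$, and suppose that $\mathcal B(h)$ is empty in all coordinate systems.
Lemma~\ref{lem:local}, \eqref{eq:high} and \eqref{eq:low} with $2^{l_0}=1/h$
give $\norm{f}_2\lec h^s$. For random hyperplanes we take
$h=h_{j_*}\asymp(\log n/n)^{1/d}$. For the bound on $r(N_n^*)$ we choose one
hyperplane from each cube of side $h/J$ in each coordinate system, which takes
$O(h^{-d})$ hyperplanes.

Let $q>2$. We write $\one_{Q_0}Rf=\sum_{j=0}^{j_*}g_j$, where $g_j$ is the
restriction of $Rf$ to those $z\in Q_0$ for which $j$ is the first index with
$z\notin\mathcal B(h_j)$. Then $\norm{g_j}_2\lec h_j^\sigma$ by
Lemma~\ref{lem:local}, and $g_j$ vanishes outside $\mathcal B(h_{j-1})$ if
$j\ge1$. With $2^{l_0}=1/\delta$, the estimate \eqref{eq:low} and
Lemma~\ref{lem:holes} give
\[
 \sum_{l\le l_0}\norm{P_{l,d}f}_{L_q(\Omega)}
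 \lec\delta^{s-\alpha}\Big(1+\sum_{j=1}^{j_*}2^{j\sigma}
 \big(e^{-c2^{(j-1)d}}+n^{-1/4}\big)^{1/2-1/q}\Big)
 \lec\delta^{s-\alpha}.
\]
Together with \eqref{eq:high}, this completes the proof.
\end{proof}

\subsection{The lower bound for hyperplanes}\label{s3.3}

For function values, one puts a bump into the largest hole. This is not
possible here. If $f$ has compact support and $Rf(\theta,\cdot)=0$ for all
$\theta$ in an open set, then $f=0$ by \eqref{eq:slice} and analyticity.
However, the probability that the sample misses a set depends only on the
measure of the set and not on its shape. We therefore construct a function,
supported in a cylinder, whose transform lives on a set of finite measure.
The method of removing tails by fast periodic oscillations comes from
correction theorems of Menshov type, see Nazarov and Olevskii~\cite{NO18} for a
related construction.

\begin{lemma}\label{lem:correction}
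There is a real Schwartz function $\Phi\ne0$ on $\R^d$ that vanishes for
$|y|>1/4$ such that $U=\{z\,:\,R\Phi(z)\ne0\}$ satisfies
$\int_U(1+|z|)\dint z<\infty$.
\end{lemma}

\begin{proof}
We first construct a Schwartz function $g\ne0$ with
$\int_{\{g\ne0\}}(1+|z|)\dint z<\infty$ whose spectrum lies in
\[
 \Gamma=\{(\eta,\lambda)\in\R^{d-1}\times\R\,:\,\lambda^2\ge1+|\eta|^2\}.
\]

\smallskip\noindent\textbf{Step 1. Moving a function to a small set.}
Let $(\chi_j)_{j\ge0}$ be a standard smooth dyadic partition of unity on
$\R^d$, with $\chi_j$ supported in $\{|z|\le2^{j+1}\}$. Let $\Delta_l$ be the
Fourier multiplier with symbol $\chi_l$. Fix a smooth probability density
$\varphi$ supported in $[-1,1]$. For $j,l\ge0$, put $a_{j,l}=2^{-(d+2)j-l}$ and
let $w_{j,l}$ be the $2\pi$-periodization of
$2\pi a_{j,l}^{-1}\varphi(\cdot/a_{j,l})$. Its Fourier coefficients
$c_{j,l,\nu}$, $\nu\in\Z$, satisfy $c_{j,l,0}=1$ and $|c_{j,l,\nu}|\le1$.
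For a large number $D$, define
\[
 Sh(z)=\sum_{j,l\ge0}\chi_j(z)\,\Delta_lh(z)\,w_{j,l}(D2^lt),
 \qquad z=(\theta,t).
\]
If $h$ is a Schwartz function, each Schwartz seminorm of $\chi_j\Delta_lh$
decays faster than any power of $2^{-j-l}$. Each derivative of the last factor
is bounded by a power of $2^{j+l}$. So $Sh$ is a Schwartz function. It vanishes
outside
\[
 U_0=\bigcup_{j,l}\big\{z\,:\,|z|\le2^{j+1},\
 \dist(D2^lt,2\pi\Z)\le a_{j,l}\big\},
\]
and $\int_{U_0}(1+|z|)\dint z\lec\sum_{j,l}2^{j(d+1)}a_{j,l}<\infty$.

\smallskip\noindent\textbf{Step 2. The change has its spectrum almost in
$\Gamma$.}
Let $P$ be the Fourier multiplier with symbol
$m(\eta,\lambda)=m_0(\lambda^2/(1+|\eta|^2))$, where $m_0$ is smooth, equals
$1$ on $[0,1]$ and vanishes on $[4,\infty)$. All derivatives of $m$ are
bounded, and $m=1$ outside $\Gamma$. For Schwartz functions $h$, we have
$P(Sh-h)=Qh$ with
\[
 Qh=\sum_{j,l\ge0}\sum_{\nu\ne0}c_{j,l,\nu}\,
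 P\big(e^{i\nu D2^lt}\chi_j\Delta_lh\big).
\]
We claim that this series defines an operator from $L_2$ into the Schwartz
space, whose norm on $L_2$ is $O(1/D)$.

The Fourier transform of $\chi_j\Delta_lh$ is a multiple of
$\hat\chi_j*(\chi_l\hat h)$, and
$\norm{\chi_l\hat h}_1\lec2^{ld/2}\norm{h}_2$. The rapid decay of $\hat\chi_j$
gives, for every multi-index $\beta$ and every $K$,
\[
 \big|\partial^\beta\widehat{\chi_j\Delta_lh}(\zeta)\big|
 \le C_{\beta,K}\,2^{-j}\,2^{ld/2}\,|\zeta|^{-K}\norm{h}_2
 \qquad\text{if } |\zeta|\ge2^{l+2}.
\]
On the support of $m$ we have $|\lambda|\le2(1+|\eta|)$. By distinguishing the
cases $|\eta|\ge|\tau|/8$ and $|\eta|<|\tau|/8$, we see that every
$\xi=(\eta,\lambda)$ in this support satisfies
\[
 |\xi-\tau e_d|\ge(|\xi|+|\tau|)/13\qquad\text{for } |\tau|\ge8 .
\]
Let $D\ge52$. We use the last two estimates with $\tau=\nu D2^l$ and
$\zeta=\xi-\tau e_d$, and sum over $j$, $l$ and $\nu$. For all $\beta$ and $K$,
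this gives
\[
 |\partial^\beta\widehat{Qh}(\xi)|
 \le C'_{\beta,K}\,D^{-1}(1+|\xi|)^{-K}\norm{h}_2 ,
\]
which proves the claim. We fix $D$ such that $Q$ has norm less than $1$ on
$L_2$.

\smallskip\noindent\textbf{Step 3. Removing the error.}
Choose $g_0\in C_c^\infty(\R^d)$ with $|\{g_0\ne0\}|>|U_0|$ and solve
$h+Qh=Pg_0$ in $L_2$. Then $h=Pg_0-Qh$ is a Schwartz function. Put $g=g_0-Sh$.
This function is not zero, it vanishes outside $U_0\cup\{g_0\ne0\}$, and
\[
 g=(I-P)g_0-(I-P)(Sh-h).
\]
So its spectrum lies in $\Gamma$. As $\Gamma$ is symmetric, we may pass to the
real or imaginary part and assume that $g$ is real.

\smallskip\noindent\textbf{Step 4. Inversion.}
Define $\Phi$ by
$\wt\Phi(y,\lambda)=(2\pi)^{1-d}|\lambda|^{d-1}\hat g(\lambda y,\lambda)$.
The right-hand side vanishes unless $|y|\le1\le|\lambda|$, so $\Phi$ is a real
Schwartz function that vanishes for $|y|>1$. The first identity in
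\eqref{eq:slice} shows that $R\Phi=g$. Finally, we replace $\Phi(y,u)$ by
$\Phi(4y,u)$, which changes $U$ by an invertible linear map.
\end{proof}

A compressed copy of $\Phi$ is a thin plate, and its $L_1$-norm is small.
To obtain a bound for $q<p$, we add many plates with different directions.

\begin{prop}\label{prop:lower}
Consider $L_1$-approximation of functions from $F_p^s$ with $k=d-1$, $s>1/2$
and $2\le p<\infty$. Then $\E[r(N_n)]\gec(n/\log n)^{-s/d}$.
\end{prop}

\begin{proof}
Up to constants, the classes decrease as $p$ grows. So we may assume that
$p=2m$ with an integer $m\ge2$. Fix an integer $s_0>s$ and put
\[
 \rho=\Big(\frac{c\log n}{n}\Big)^{1/d},\qquad V=\rho^{1-d},
\]
where the constant $c>0$ is chosen in Step~2.

\smallskip\noindent\textbf{Step 1. Plates.}
Let $\mathcal Z$ be the set of all $z=(\theta,t)\in\rho\Z^d$ with
$|\theta|\le1/2$ and $|t|\le1/8$. Let $\chi$ be a smooth function that equals
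$1$ on $[-1/3,1/3]$ and is supported in $[-2/5,2/5]$. For $z\in\mathcal Z$, put
\[
 \Phi_z(y,u)=\Phi\Big(y,\frac{u-t-\theta\cdot y}{\rho}\Big),\qquad
 f_z(y,u)=\chi(u)\Phi_z(y,u).
\]
Then $R\Phi_z=R\Phi((\cdot-z)/\rho)$ vanishes outside $U_z=z+\rho U$. The
function $f_z$ is supported in $\frac12\Omega$ and satisfies
$\norm{f_z}_2^2\asymp\rho$ and
\begin{equation}\label{eq:plate}
 |\partial^\beta f_z(y,u)|\lec\rho^{-|\beta|}v_z(y,u),\qquad
 v_z(y,u)=\Big(1+\frac{|u-t-\theta\cdot y|}{\rho}\Big)^{-1},
\end{equation}
for $|\beta|\le s_0$. Moreover, $|t+\theta\cdot y|\le1/4$ on the support of
$\Phi_z$. So we have, for every $K$,
\begin{equation}\label{eq:tail}
 |\Phi_z(x)-f_z(x)|\le C_K\,\rho^K(1+|x|)^{-d}.
\end{equation}

\smallskip\noindent\textbf{Step 2. Invisible plates.}
Let $\mathcal A_z$ be the event that none of the $n$ hyperplanes lies in $U_z$,
and put $X_z=\one_{\mathcal A_z}/\PP[\mathcal A_z]$. The density of $\mu$ is
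bounded, so $\mu(U_z)\lec\rho^d$ and $\PP[\mathcal A_z]\ge n^{-C_0c}$, where
$C_0$ does not depend on $c$. We fix $c$ such that $C_0cm\le1/(4d)$.

Call $z_1,\dots,z_m\in\mathcal Z$ separated if their slopes $\theta_i$ have
pairwise distances at least $\sqrt\rho$. In this case
Lemma~\ref{lem:correction} gives, for $i\ne j$,
\[
 \mu(U_{z_i}\cap U_{z_j})
 \lec\rho^d\,\big|\{z\in U:|z|\ge\tfrac12\rho^{-1/2}\}\big|
 \lec\rho^{d+1/2}\lec1/n .
\]
Since also $n\mu(U_z)^2\lec1$, we obtain
\[
 \PP\Big[\bigcap_i\mathcal A_{z_i}\Big]
 \le\exp\Big(-n\sum_i\mu(U_{z_i})+n\sum_{i<j}\mu(U_{z_i}\cap U_{z_j})\Big)
 \lec\prod_i\PP[\mathcal A_{z_i}].
\]
Thus $\E[X_{z_1}\cdots X_{z_m}]\lec1$ for separated tuples. For all other
tuples, this expectation is at most $n^{1/(4d)}$.

There are $O(V)$ slopes, and $O(\sqrt\rho\,V^m)$ tuples of slopes that are not
separated. For each slope and each $x$, the sum of $v_z(x)^2$ over $t$ is
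bounded. Expanding the power, we find that, uniformly in $x$,
\begin{equation}\label{eq:moment}
 \E\Big[\Big(\sum_{z\in\mathcal Z}X_z\,v_z(x)^2\Big)^m\Big]
 \lec V^m\big(1+\sqrt\rho\,n^{1/(4d)}\big)\lec V^m .
\end{equation}

\smallskip\noindent\textbf{Step 3. A random sum of plates.}
With independent random signs $\epsilon_z$, put
\[
 f=V^{-1/2}\sum_{z\in\mathcal Z}\epsilon_z\sqrt{X_z}\,f_z .
\]
Then $\E\norm{f}_2^2=V^{-1}\sum_z\norm{f_z}_2^2\asymp1$. Khintchine's
inequality, \eqref{eq:plate} and \eqref{eq:moment} give
\[
 \E\norm{f}_p^p\lec1,\qquad \E\norm{f}_{W_p^{s_0}}^p\lec\rho^{-s_0p}.
\]
Since $p\ge4$, H\"older's inequality shows that
$\E\norm{f}_1\ge(\E\norm{f}_2^2)^{3/2}(\E\norm{f}_4^4)^{-1/2}\gec1$. We also
have $\E\norm{f}_1^2\lec1$. By the inequalities of Paley--Zygmund and Markov,
the estimates
\begin{equation}\label{eq:fooling}
 \norm{f}_1\gec1,\qquad
 \norm{f}_{H^s_p}\lec\norm{f}_p^{1-s/s_0}\norm{f}_{W_p^{s_0}}^{s/s_0}
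 \lec\rho^{-s}
\end{equation}
hold simultaneously with a probability that is bounded away from zero.

\smallskip\noindent\textbf{Step 4. Exact vanishing.}
Almost surely, all the $E_i$ are graphs over $y$. Then $N_n(\Phi_z)=0$ on
$\mathcal A_z$. By \eqref{eq:tail}, we have $|L_i(f)|\le C_Kn^{-K}$ for every
$K$ and all $i$. Let $x_i$ be the point of $E_i$ that is closest to the origin,
and note that $L_i(f)=0$ if $|x_i|>1/2$.

A uniformly distributed hyperplane passes within distance $n^{-3}$ of a given
point with probability at most $n^{-3}$. So, with probability at least $1-1/n$,
the ball of radius $n^{-3}$ around $x_i$ meets no $E_j$ with $j\ne i$, for
every $i$. For $|x_i|\le1/2$, let $b_i$ be a smooth bump supported in this ball
with $L_i(b_i)=1$, whose norm in $W_p^{s_0}$ is at most a fixed power of $n$.
Then
\[
 f-\sum_{|x_i|\le1/2}L_i(f)\,b_i
\]
is supported in $\Omega$ and lies in the kernel of $N_n$. If $K$ is large, it
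differs from $f$ by $o(1)$ in $W_p^{s_0}$ and hence still satisfies the bounds
in \eqref{eq:fooling}. Therefore $r(N_n)\gec\rho^s$ with a probability that is
bounded away from zero.
\end{proof}

\subsection{Random and optimal planes}\label{s3.4}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the parameters of the theorem, the minimal radius of $n$ arbitrary linear
functionals is of order $n^{-s/d+(1/2-1/q)_+}$. This is the classical estimate
of the Gelfand numbers of Sobolev embeddings, see \cite{Vy08}. It is a lower
bound for $r(N_n^*)$ and for $\E[r(N_n)]$.

Because of the support condition, upper bounds for $p=q=2$ carry over to
$q\le2\le p$. For $p=2<q$, we have
\[
 \norm{f}_q\lec\norm{f}_2^{1-\vartheta}\norm{f}_{H^s}^\vartheta,\qquad
 \vartheta=\frac ds\Big(\frac12-\frac1q\Big)<1 .
\]
So the bound $n^{-s/d}$ in $L_2$ implies the bound $n^{-s/d+1/2-1/q}$ in $L_q$.

Let $k\le d-2$. We split the planes into a fixed number $b>s/d$ of independent
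groups of size $\lfloor n/b\rfloor$. The conclusion of
Proposition~\ref{prop:codim2} fails for all groups with probability
$O(n^{-b})$, and in this event we use $r(N_n)\lec1$. Otherwise the radius has
the optimal order. This proves the upper bounds for $\E[r(N_n)]$ and hence for
$r(N_n^*)$.

Let $k=d-1$. All upper bounds follow from Proposition~\ref{prop:upper}.
The lower bound for $q\le2$ follows from Proposition~\ref{prop:lower}, since
$\norm{f}_1\lec\norm{f}_q$ on $F_p^s$.
\end{proof}

\begin{rem}
For well distributed lines in the plane and $p=q=2$, the rate $n^{-s/2}$ is due
to Natterer~\cite{Na80}. Random measurements in tomography have also been
studied in compressed sensing. There, Alberti, Felisi, Santacesaria and
Trapasso~\cite{AFST23} recover sparse signals from projections in random
directions. We do not know of an earlier result that gives the exact order of
the radius for independent planes with $k\ge1$.
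\end{rem}

\begin{rem}
For $p=2$, the function of minimal $H^s$-norm among those that are supported in
$\overline\Omega$ and fit the data depends linearly on the data. Its error lies
in $F_2^s$ and in the kernel of $N_n$. So this single linear algorithm attains
the bounds of Theorem~\ref{thm:main} for all admissible $q$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} does not cover $p<2$, $p=\infty$, or the case that both
$p$ and $q$ exceed $2$. We also leave open whether $\log n$ can be replaced by
$\sqrt{\log n}$ in the definition of $\eps$ in Theorem~\ref{thm:general}.
\end{rem}

\end{document}
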